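# A Short Proof of Spectral Super-resolution With Block Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Cho, Kruger and Xu showed that a sum of $s$ complex exponentials with random frequencies is almost surely recovered from $3s$ samples by constrained atomic norm minimization, once each frequency is confined to a narrow enough band. We give a short, self-contained proof. The main step is to show that an interpolation determinant is not identically zero. We move its nodes from the unit circle to the positive real axis, where Rolle's theorem settles the question and the determinant never has to be expanded. The argument allows a different number of derivatives at each node. As a consequence, $\lceil 5s/2\rceil$ samples suffice when the phases are also random.

## I. Introduction

Estimating a few spectral lines from a few time samples is a recurring task in radar, acoustics and communications. Convex programming can carry it out without a frequency grid. Candès and Fernandez-Granda [1] proved this for consecutive samples, and Tang, Bhaskar, Shah and Recht [2] for random ones. Both guarantees require well-separated frequencies.

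Often one also knows roughly where the lines are. Mishra, Cho, Kruger and Xu [3] express such knowledge as a *block prior*, a union of bands to which the atoms are restricted. Their main recovery theorem [3, Theorem VI.3] states that any $3s$ samples almost surely suffice for $s$ random frequencies if the bands are sufficiently narrow. Later work developed iterative algorithms [4] and primal semidefinite formulations [5] for this model. The proof in [3] is the only one of the recovery theorem that we know.

That proof has three parts. It establishes a certificate criterion for weighted atomic norms through strong duality. It then differentiates the modulus of a dual polynomial twice, in terms of its real and imaginary parts. The longest part shows that a $3s\times 3s$ determinant is a nonzero polynomial. This is done by induction on $s$, using a Vandermonde evaluation, a block partition, a row echelon form and a comparison of degrees in the Leibniz expansion.

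In this paper, we keep the plan of interpolating a value and two derivatives at each frequency, and we replace the determinant calculation by a count of real zeros. If the determinant vanished at distinct positive nodes, a sum of $3s$ real exponentials would have $3s$ real zeros, which is one too many. The other two parts reduce to one Taylor expansion and one triangle inequality. No result of [3] is used.

The tools themselves are classical. The certificate inequality is that of [1], [2]. The zero count is the weak form of Descartes' rule of signs for exponential sums [6, Part Five], and we include its usual proof. Zero counts of this kind underlie the use of Chebyshev systems in recovering nonnegative measures [7], [8]. Proving almost sure full rank from a single choice of nodes is familiar in harmonic retrieval [9]. A related rank statement, with one derivative column, is proved in [10, Appendix B] by letting the nodes coalesce and expanding a determinant asymptotically. Our contribution is to observe that positive nodes remove the need for any such expansion in the block prior theorem, and to derive the smaller sample bound for random phases.

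## II. Problem Formulation

Let $\mathcal N=\{0,\dots,n-1\}$. Frequencies are taken modulo $1$, and the atom $a(f)\in\mathbb C^n$ has entries $a(f)[l]=e^{i2\pi fl}$ for $l\in\mathcal N$. The signal is
$$
x=\sum_{j=1}^s c_j\,a(f_j),\qquad c_j\ne0, \tag{II.1}
$$
with distinct frequencies forming the set $\mathcal F=\{f_1,\dots,f_s\}$. We write $u_j=\operatorname{sign}(c_j)=c_j/|c_j|$. The entries of $x$ are observed on an arbitrary set $\mathcal M\subseteq\mathcal N$ of size $m$, and $a_{\mathcal M}(f)$ denotes the restriction of an atom to $\mathcal M$.

## III. Block Priors

A *block prior of radius $\delta$* is a closed set $\mathcal B$ with
$$
\mathcal F\subseteq\mathcal B\subseteq\bigcup_{j=1}^s[f_j-\delta,f_j+\delta].
$$
For example, $\mathcal B$ may consist of closed bands of width at most $\delta$, each containing a true frequency. The constrained atomic norm, in the form given in [4, Eq. (II.6)], is
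$$
\|\hat x\|_{\mathcal A,\mathcal B}=\inf\Big\{\sum_k|d_k| \;:\; \hat x=\sum_k d_k\,a(g_k),\ g_k\in\mathcal B\Big\}, \tag{III.1}
$$
where the sums are finite. The infimum is attained whenever it is finite. Indeed, the vectors having a decomposition of cost at most $1$ form the convex hull of the compact set $\{e^{i\phi}a(g):\phi\in\mathbb R,\ g\in\mathcal B\}\subset\mathbb C^n$, and this hull is compact.

The recovery program is
$$
\underset{\hat x}{\text{minimize}}\ \ \|\hat x\|_{\mathcal A,\mathcal B}\qquad\text{subject to}\quad \hat x[l]=x[l],\ \ l\in\mathcal M. \tag{III.2}
$$
By a *dual polynomial* we mean any function of the form
$$
Q(f)=\sum_{l\in\mathcal M}q_l\,e^{-i2\pi fl},\qquad q\in\mathbb C^m.
$$
Put $z_j=e^{-i2\pi f_j}$ and define the row vectors $v_{j,k}=(l^kz_j^l)_{l\in\mathcal M}$, with $0^0=1$. Then
$$
Q^{(k)}(f_j)=(-i2\pi)^k\,v_{j,k}\,q. \tag{III.3}
$$

## IV. Performance Analysis

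### A. Recovery From $3s$ Samples

**Theorem IV.1** (cf. [3, Theorem VI.3]).

*(i) Suppose that a dual polynomial satisfies*
$$
Q(f_j)=u_j,\qquad Q'(f_j)=0,\qquad \Re\big(\bar u_jQ''(f_j)\big)<0,\qquad j=1,\dots,s. \tag{IV.1}
$$
*Then there is $\delta>0$ such that $x$ solves (III.2) for every block prior of radius $\delta$. It is the unique solution if $a_{\mathcal M}(f_1),\dots,a_{\mathcal M}(f_s)$ are linearly independent.*

*(ii) Let $m\ge3s$, and let the $f_j$ be independent and uniform on $[0,1]$. With probability $1$, these sampled atoms are linearly independent, and the $3s$ values $Q(f_j),Q'(f_j),Q''(f_j)$ can be prescribed arbitrarily. In particular, for every choice of the coefficients $c_j$, the signal $x$ is the unique solution of (III.2) for all block priors of sufficiently small radius.*

The theorem in [3] prescribes $Q''(f_j)=-\operatorname{sign}(\Re c_j)$, which is defined when $\Re c_j\neq0$. This choice gives $\Re(\bar u_jQ''(f_j))=-|\Re u_j|<0$. It is therefore covered by (i), and its existence is covered by (ii). Linear independence is a hypothesis of [3, Theorem VI.1], on which the original proof rests, although [3, Theorem VI.3] does not repeat it. Example 1 in Section V shows that it cannot simply be dropped.

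*Proof of Theorem IV.1.* (i) By (IV.1) and Taylor's formula,
$$
|Q(f_j+t)|^2=\big|1+\tfrac12\bar u_jQ''(f_j)t^2+O(|t|^3)\big|^2=1+\Re\big(\bar u_jQ''(f_j)\big)t^2+O(|t|^3).
$$
Hence there is $\delta>0$ such that $|Q|<1$ on $\mathcal B\setminus\mathcal F$ for every block prior of radius $\delta$.

Let $\hat x$ be feasible with $\|\hat x\|_{\mathcal A,\mathcal B}\le\|x\|_{\mathcal A,\mathcal B}$, and let $\hat x=\sum_kd_ka(g_k)$ attain (III.1), with all $d_k\ne0$. The sum $\sum_{l\in\mathcal M}\bar q_l\,x[l]$ can be evaluated from the decomposition of either $x$ or $\hat x$. This gives
$$
\sum_j|c_j|=\sum_k d_k\overline{Q(g_k)}\le\sum_k|d_k|\,|Q(g_k)|\le\|\hat x\|_{\mathcal A,\mathcal B}\le\|x\|_{\mathcal A,\mathcal B}\le\sum_j|c_j|.
$$
Equality holds throughout, so $x$ is optimal and every $g_k$ lies in $\mathcal F$. If the sampled atoms are independent, the observations determine the coefficients on $\mathcal F$, and so $\hat x=x$.

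(ii) Proposition IV.2 below, with every $\nu_j=3$, shows that the $3s$ rows $v_{j,0},v_{j,1},v_{j,2}$ are almost surely independent. By (III.3), the $3s$ values can then be prescribed freely. The sampled atoms are the conjugate transposes of the rows $v_{j,0}$, so they are independent too. For the last assertion, prescribe $(Q,Q',Q'')(f_j)=(u_j,0,-u_j)$ and apply (i). ∎

**Proposition IV.2.** *Let $\nu_1,\dots,\nu_s$ be positive integers with sum at most $m$, and let the $f_j$ be independent and uniform on $[0,1]$. With probability $1$, the rows $v_{j,k}$, for $1\le j\le s$ and $0\le k<\nu_j$, are linearly independent.*

*Proof of Proposition IV.2.* After deleting columns, we may assume that $m=\sum_j\nu_j$. The determinant $D$ of these rows is a polynomial in $z_1,\dots,z_s$. We claim that it is nonzero at the real point $(e^1,\dots,e^s)$.

Otherwise the matrix at that point has a real null vector $p$, with $p_h\ne0$ for some $h\in\mathcal M$. The function
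$$
E(t)=\sum_{l\in\mathcal M}p_l\,e^{lt}
$$
then satisfies $E^{(k)}(j)=0$ for $0\le k<\nu_j$, so it has at least $m$ real zeros counted with multiplicity. By Rolle's theorem, the operation
$$
E\longmapsto E'-lE=e^{lt}\,(e^{-lt}E)'
$$
lowers this count by at most one. Apply it once for each of the $m-1$ indices $l\in\mathcal M\setminus\{h\}$. The result is $p_h\prod_{l\ne h}(h-l)\,e^{ht}$, and it must still have a real zero. This is impossible.

Thus $D$ is a nonzero polynomial. Such a polynomial is almost surely nonzero at independent uniform points of the unit circle: substitute the variables one at a time, and at each step only finitely many values make the remaining polynomial vanish identically. ∎

This completes the proof of the recovery theorem.

### B. Random Phases

Proposition IV.2 allows unequal multiplicities, and this leads to a smaller sample bound. The last condition in (IV.1) involves only a real part, so it is enough to solve $5s$ real equations in the $2m$ real coordinates of $q$.

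**Corollary IV.3.** *Let the frequencies $f_j$ be uniform on $[0,1]$ and the signs $u_j$ uniform on the unit circle, all independent. If $m\ge\lceil5s/2\rceil$, then with probability $1$ the signal $x$ is the unique solution of (III.2) for all block priors of sufficiently small radius.*

*Proof of Corollary IV.3.* Put $r=\lceil s/2\rceil$, so that $m\ge2s+r$. Apply Proposition IV.2 twice. Almost surely, the $2s$ rows $v_{j,0},v_{j,1}$ are independent and remain so when either $\{v_{j,2}:j\le r\}$ or $\{v_{j,2}:j>r\}$ is added. Fix such frequencies.

For $w\in\mathbb C^s$, let $H(w)$ be the $5s\times2m$ matrix that has, for each $j$, the five rows
$$
(v_{j,0},\,0),\quad(v_{j,1},\,0),\quad(0,\,\bar v_{j,0}),\quad(0,\,\bar v_{j,1}),\quad(v_{j,2},\,w_j\bar v_{j,2}).
$$
First take $w_j=0$ for $j\le r$ and $w_j=1$ for $j>r$. After its rows are reordered, $H(w)$ is block triangular, and both diagonal blocks have full row rank. Some $5s\times5s$ minor is therefore a nonzero polynomial in $w$. The numbers $u_j^2$ are independent and uniform on the circle, so $H(u_1^2,\dots,u_s^2)$ is almost surely onto.

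Choose a preimage $(y,\bar\eta)$ of the vector whose $j$th group of entries is $(u_j,0,\bar u_j,0,u_j)$, and set $q=(y+\eta)/2$. The first four equations give $v_{j,0}q=u_j$ and $v_{j,1}q=0$. The fifth, multiplied by $\bar u_j$, reads
$$
\bar u_jv_{j,2}y+\overline{\bar u_jv_{j,2}\eta}=1.
$$
Taking real parts gives $\Re(\bar u_jv_{j,2}q)=1/2$. By (III.3), $\Re(\bar u_jQ''(f_j))=-2\pi^2$. Hence (IV.1) holds, and Theorem IV.1(i) applies. ∎

As in [3], the admissible radius in these results depends on the signal and on $\mathcal M$. We do not claim that $\lceil5s/2\rceil$ is optimal.

## V. Examples

The first two examples explain the hypotheses of Theorem IV.1(i). The third concerns the sample count.

**Example 1.** Let $n=11$, $\mathcal M=\{0,2,\dots,10\}$ and $x=a(0)+a(1/2)$, so that $m=3s$. The dual polynomial
$$
Q(f)=1+\frac{(e^{-i4\pi f}-1)^2}{32\pi^2}
$$
has $(Q,Q',Q'')=(1,0,-1)$ at both frequencies. Every feasible vector has norm at least $|x[0]|=2$. Both $x$ and $2a(0)$ match the samples at cost $2$, so both are optimal for every block prior. The conditions on $Q$ alone therefore do not force uniqueness.

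**Example 2.** Let $n\ge2$, $\mathcal M=\{0\}$ and $x=i\,a(f_1)$. The constant $Q=i$ interpolates the sign and has $Q'=Q''=0$, yet every $i\,a(f)$ with $f\in\mathcal B$ is optimal. The inequality in (IV.1) must therefore be strict. In particular, the prescription $Q''(f_j)=-\operatorname{sign}(\Re c_j)$ cannot be extended to imaginary coefficients by setting $\operatorname{sign}(0)=0$. The prescription $Q''(f_j)=-u_j$ works for all phases.

**Example 3.** Experiment B.3 of [3] uses random phases and reports exact recovery of $s=7$ frequencies from $m=18$ samples, fewer than $3s=21$. Since $\lceil35/2\rceil=18$, Corollary IV.3 covers this sample count for sufficiently narrow bands. It does not certify the particular band width used in that experiment.
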